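# How Loose Can the Sato-Type Bound Be for the Multiple Access Wiretap Channel with Noiseless Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Ma gave a hybrid inner bound and a Sato-type outer bound on the secrecy capacity region of the discrete memoryless multiple access wiretap channel with noiseless feedback. This paper determines how far these bounds can be improved. Let $\mathcal O$ be the intersection of the Sato-type bound with the ordinary feedback capacity region. For two transmitters whose smaller input alphabet has $q\ge2$ letters, we first show that $\mathcal O/(q+1)$ is achievable with strong secrecy on every channel, and that $q+1$ is the best possible constant for every pair of input alphabet sizes. Next, we construct channels on which the hybrid inner bound contains only the origin, although an arbitrarily large fraction of the Sato-type bound is achievable. The same construction shows that no bound depending only on the main channel and on $H(Y|Z)$, as a function of the input distribution, can guarantee a factor below $q$. Finally, for $L$ transmitters with $q$ letters each, we show that the worst-case factor lies between $q^{2L/3-1-o(1)}$ and $q^{2L/3+o(1)}$ when $L$ is fixed and $q\to\infty$.

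**Index Terms.** Multiple-access wiretap channel, noiseless feedback, secrecy capacity region, multiplicative gap.

## I. Introduction

The study of secrecy at the physical layer begins with Wyner's wiretap channel [1]. Let $X$ be the input, $Y$ the receiver's output and $Z$ the eavesdropper's output. When $X\to Y\to Z$ is a Markov chain, the secrecy capacity is

$$\max_{p(x)}\,\big(I(X;Y)-I(X;Z)\big).\tag{1.1}$$

Csiszár and Körner [2] removed the Markov assumption.

Ahlswede and Cai [3] observed that an output which is fed back securely is also a source of secret key. For the degraded channel, they proved that feedback raises (1.1) to

$$\max_{p(x)}\,\min\{I(X;Y),\,H(Y|Z)\}.\tag{1.2}$$

The two terms measure how much can be sent and how much can be hidden. Rate-limited and generalized feedback were treated in [4], [5].

In the multiple access wiretap channel (MAC-WT) [6], feedback also lets the transmitters cooperate, as in the scheme of Cover and Leung [7]. Tang et al. [8] used this to obtain decode-and-forward (DF) inner bounds. Dai and Ma [9] added the key of [3] to obtain a hybrid inner bound, and they proved the Sato-type outer bound $R_1+R_2\le\max H(Y|Z)$. The Gaussian case was later settled by Dai et al. [10], who showed that secrecy costs nothing there. Xu et al. [11] gave further inner bounds and a Sato-type outer bound for rate-limited feedback to one transmitter. For finite alphabets, we know of no earlier result that bounds the ratio between the secrecy capacity and such outer bounds over all channels.

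In this paper we study that ratio. The Sato-type bound maximizes over correlated inputs, but the transmitters start out independent, and a correlation is useful only while it is hidden from the eavesdropper. With $q\ge 2$ denoting the size of the smaller input alphabet, the results are as follows.

- First, for two transmitters, the Sato-type bound intersected with the feedback capacity region exceeds the secrecy capacity region by a factor of at most $q+1$. This constant is sharp. For binary inputs it equals $3$.
- Second, the hybrid inner bound has no such guarantee. It can be trivial while the Sato-type bound is almost achievable. Adding channel prefixing and time sharing to it can still leave a factor arbitrarily close to $q$.
- Third, for $L$ transmitters with $q$ letters each, the two-user argument gives the factor $1+q^{L-1}$. For $L\ge4$ this has the wrong order in $q$: the true exponent lies between $2L/3-1$ and $2L/3$.

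Several tools come from earlier work. Extracting a key from the feedback and using it as a one-time pad is the idea of [3]. Our converses use the familiar fact that independent variables remain independent given the transcript of an interactive protocol (see [12, Lemma 10]), which is the simplest case of dependence balance [13], [14]. Hiding a symbol in a modulo sum appears in [15], [16]. Tyagi and Watanabe [12] showed, in a different model with public feedback, that adaptive inputs can increase key rates. The new ingredients are the extremal channels and a pairwise comparison lemma for conditional entropy.

Section II gives the model and the main results. Section III constructs the two-user examples, and Section IV concludes. The remaining proofs are in the appendices.

## II. Model Description and the Main Results

*Basic notations:* All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. For $u,v\ge0$, let

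$$\varphi(u,v)=(u+v)\,h\!\left(\frac{u}{u+v}\right),\qquad \varphi(0,0)=0 .$$

This function is homogeneous of degree one and nondecreasing in each argument. We use the standard inequalities [17]

$$4t(1-t)\le h(t)\le 2\sqrt{t(1-t)}.\tag{2.1}$$

For a rate vector $R$, write $R_\Sigma=\sum_kR_k$.

*Definitions of the model:* There are $L$ transmitters, and $L=2$ is the model of [9]. The channel $P_{Y,Z|X}$ is memoryless, with input $X=(X_1,\dots,X_L)$. Transmitter $k$ holds a message $W_k$, uniform on $\{1,\dots,M_k\}$, and private randomness $\Theta_k$. All these variables are independent. At time $i$, transmitter $k$ sends

$$X_{k,i}=f_{k,i}(W_k,\Theta_k,Y^{i-1}).$$

The receiver estimates $W=(W_1,\dots,W_L)$ from $Y^N$, with average error probability $P_e$.

A vector $R\ge0$ is achievable with weak secrecy if some sequence of codes with $N\to\infty$ satisfies

$$P_e\to0,\qquad \liminf\frac{\log M_k}{N}\ge R_k\ \text{ for all }k,\qquad \liminf \frac{H(W|Z^N)}{N}\ge R_\Sigma .$$

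These vectors form the secrecy capacity region $\mathcal C_s$. Secrecy is *strong* if also $I(W;Z^N)\to0$, and *perfect* if $I(W;Z^N)=0$. Dropping the secrecy requirement defines the feedback capacity region $\mathcal C_f$.

Let $F(p)$ be the value of $H(Y|Z)$ when $X$ has distribution $p$, and put

$$H^*=\max_pF(p),\qquad H^\circ=\max_{p=p_1\times\cdots\times p_L}F(p),\qquad \mathcal O=\mathcal C_f\cap\{R:R_\Sigma\le H^*\}.$$

Write $T_i=(Y^{i-1},Z^{i-1})$. When $P_e\to0$, Fano's inequality gives $H(W|Y^N)=o(N)$. Hence

$$H(W|Z^N)\le H(Y^N|Z^N)+o(N)\le\sum_{i=1}^NH(Y_i|Z_i,T_i)+o(N).\tag{2.2}$$

Each summand is at most $H^*$, so $\mathcal C_s\subseteq\mathcal O$. This is the Sato-type bound of [9, Theorem 3], intersected with $\mathcal C_f$. The intersection is needed for any multiplicative statement, since $H^*$ can be positive when $Y$ is pure noise.

The hybrid inner bound $\mathcal C_s^{in}$ of [9, Theorem 2] contains the DF bound. All we need about it is that each of its points satisfies, for some input distribution,

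$$R_1+R_2\le I(X;Y)-I(X;Z)+H(Y|X,Z).\tag{2.3}$$

Finally, let $\rho(q_1,\dots,q_L)$ be the infimum of all $\rho\ge1$ such that $\mathcal O/\rho\subseteq\mathcal C_s$ for every channel with $|\mathcal X_k|=q_k$. The output alphabets are arbitrary finite sets.

**Theorem 1.** *For every channel and every $\lambda\in[0,1]$, all vectors in*

$$(1-\lambda)\,\mathcal C_f\ \cap\ \{R:R_\Sigma\le\lambda H^\circ\}\tag{2.4}$$

*are achievable with strong secrecy. Consequently, if $H^\circ\ge H^*/\kappa$ for some $\kappa\ge1$, then $\mathcal O/(\kappa+1)\subseteq\mathcal C_s$. For $L=2$ and $q=\min\{|\mathcal X_1|,|\mathcal X_2|\}$, this holds with $\kappa=q$, so that*

$$\frac{1}{q+1}\,\mathcal O\subseteq\mathcal C_s\subseteq\mathcal O .$$

*Proof:* A fraction $\lambda$ of the time is spent generating a key from independent inputs. The rest carries the encrypted messages with an ordinary feedback code. The details are in Appendix A. ∎

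*Remark 1.* The region $\mathcal C_f$ is unknown in general, but it can be removed from the two-user statement. Let $C_k$ be the largest capacity from $X_k$ to $Y$ when the other input is held at a fixed letter, and let

$$\mathcal O'=\{R\ge 0:R_1\le C_1,\ R_2\le C_2,\ R_1+R_2\le H^*\}.$$

The cut-set bound gives $\mathcal O\subseteq\mathcal O'$, and time sharing gives $\mathcal O'/2\subseteq\mathcal C_f$. Taking $\lambda=q/(q+2)$ in (2.4) yields $\mathcal O'/(q+2)\subseteq\mathcal C_s\subseteq\mathcal O'$. Computing $\mathcal O'$ requires only concave maximizations.

The scheme behind Theorem 1 is very simple. Nevertheless, no scheme has a better worst-case guarantee.

**Theorem 2.** *For all $q_1,q_2\ge2$,*

$$\rho(q_1,q_2)=\min\{q_1,q_2\}+1 .$$

*Proof:* The upper bound is Theorem 1. For the lower bound, put $q=\min\{q_1,q_2\}$ and apply Theorem 5 of Section III with $\gamma=\delta$. It gives a channel with $q$ letters per transmitter on which $\mathcal O=\{R_\Sigma\le\delta\}$ and

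$$\mathcal C_s\subseteq\frac{1+q\delta}{q+1}\,\mathcal O .$$

Let $\delta\to0$. If one alphabet has to be larger, let its extra letters act as copies of the letter $0$. This changes neither $\mathcal C_s$ nor $\mathcal O$. ∎

The next theorem concerns the inner bound.

**Theorem 3.** *Let $q\ge2$ and $0<\delta<1/2$. There are two two-user channels, each with $q$ letters per transmitter, with the following properties.*

1. *They have the same main channel $P_{Y|X}$ and the same function $F$. For both, $\mathcal O=\{R_\Sigma\le\delta\}$ is the Sato-type bound and $\mathcal C_s^{in}=\{(0,0)\}$.*
2. *On the first, $(1-2\delta)\,\mathcal O$ is achievable with perfect secrecy.*
3. *On the second, $\mathcal C_s\subseteq\mathcal O/q$.*

*Proof:* See Section III-C. ∎

*Remark 2.* Consider an inner or outer bound that is valid for all channels and depends only on $P_{Y|X}$ and $F$. It takes the same value on both channels of Theorem 3. An inner bound of this kind therefore loses a factor of at least $(1-2\delta)q$ on the first channel, and an outer bound loses that factor on the second. Both $\mathcal O$ and the union of the regions (2.4) are bounds of this kind. So the best guarantee available to such bounds lies between $q$ and $q+1$.

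For more transmitters, write $\rho_L(q)=\rho(q,\dots,q)$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $L\ge2$ and $q\ge2$,*

$$\frac{c\,q^{2L/3-1}}{L^5(\log q)^4}\ \le\ \rho_L(q)\ \le\ 1+3\,(2q)^{2L/3}.$$

*Proof:* There are two main steps.

- Conditional entropy can be compared through pairs of inputs. Three random product distributions together cover all pairs, and their three guarantees multiply to $(2q)^{-2L}$. This gives the upper bound.
- The lower bound uses a channel built from two random sets of inputs, of sizes about $q^{L/3}$ and $q^{2L/3}$.

The details are in Appendix B. ∎

## III. Finite-Alphabet Examples

### A. A Converse Lemma and a Common Building Block

Call a channel *revealing* if each pair $(y,z)$ has positive probability under at most one input $x$.

**Lemma 1.** *For every code on a revealing channel, the $L$ inputs at time $i$ are conditionally independent given $T_i$, and also given $(W,T_i)$. Consequently $R_\Sigma\le H^\circ$ on $\mathcal C_s$.*

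*Proof:* A value $t=(y^{i-1},z^{i-1})$ of positive probability determines the past inputs $x_j=(x_{1,j},\dots,x_{L,j})$, $j<i$. Given $(W_k,\Theta_k)=m_k$ for all $k$, the probability of $t$ is

$$\prod_{j<i}P_{Y,Z|X}(y_j,z_j|x_j)\ \prod_{k=1}^L\ \prod_{j<i}\mathbf 1\{f_{k,j}(m_k,y^{j-1})=x_{k,j}\}.$$

This factors over $k$, and so does the prior. Hence the pairs $(W_k,\Theta_k)$ are independent given $T_i=t$. They remain independent after conditioning on each $W_k$. Given $t$, the input $X_{k,i}$ is a function of $(W_k,\Theta_k)$, which proves the first claim. Each summand in (2.2) is therefore an average of values of $F$ at product distributions, which proves the second. ∎

In the rest of this section, $\mathcal X_1=\mathcal X_2=\{0,\dots,q-1\}$. Every channel has an i.i.d. state $S_i$, independent of the current inputs and of the past. The state is included in both $Y_i$ and $Z_i$. One state is common to all the examples.

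*The key state.* The receiver gets a fair sign $B\in\{\pm1\}$, independent of the inputs. If $X_1\ne X_2$, the eavesdropper gets $(X_1,X_2,B)$. If $X_1=X_2=x$, the channel draws $x'$ uniformly from the other $q-1$ letters, and the eavesdropper gets

$$\big(\{x,x'\},\ B\cdot\operatorname{sgn}(x-x')\big),$$

where $\{x,x'\}$ is an unordered pair.

In this state $(Y,Z)$ determines $X$, and $(X,Z)$ determines $Y$. An observation containing $\{x,x'\}$ leaves two possibilities, with opposite values of $B$ and with probabilities proportional to $p(x,x)$ and $p(x',x')$. So the conditional entropy of $Y$ given $Z$ in this state is

$$G(p)=\frac1{q-1}\sum_{x<x'}\varphi\big(p(x,x),\,p(x',x')\big).\tag{3.1}$$

**Lemma 2.** *We have $\max_pG(p)=1$. For a product distribution,*

$$G(p_1\times p_2)\le\frac{\omega^2}{q}\le\frac1q,\qquad\text{where }\ \omega=\sum_x\sqrt{p_1(x)p_2(x)},$$

*and uniform $p_1,p_2$ give $G=1/q$.*

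*Proof:* Since $B$ is binary, $G\le1$. The uniform distribution on the diagonal attains this value. For a product distribution, put $w_x=\sqrt{p_1(x)p_2(x)}$. By (2.1), $\varphi(u,v)\le2\sqrt{uv}$. Hence

$$(q-1)\,G\le\sum_{x<x'}2w_xw_{x'}=\omega^2-\sum_xw_x^2\le\Big(1-\frac1q\Big)\omega^2 .$$

The Cauchy–Schwarz inequality gives the last step and also $\omega\le1$. The value at the uniform distribution follows directly from (3.1). ∎

### B. A Channel on Which the Outer Bound Loses the Factor $q+1$

Fix $\gamma,\delta>0$ with $\gamma+\delta\le1$. The channel has three states.

- With probability $\delta$, it is in the key state.
- With probability $\gamma$, it is in the *message state*. The receiver gets a sign $B$ with $E[B|X_1,X_2]=a(X_1,X_2)$, and the eavesdropper gets $(X_1,X_2,B)$.
- Otherwise it is *idle*. The receiver gets only the state, and the eavesdropper gets $(X_1,X_2)$.

For $q=2$, let $a(x_1,x_2)=(-1)^{x_1+x_2}$. For $q\ge3$, let

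$$a(1,0)=a(0,2)=1,\qquad a(2,0)=a(0,1)=-1,$$

and let $a=0$ elsewhere. Write $\beta(p)=E_p[a(X_1,X_2)]$.

The function $a$ is chosen so that independent inputs cannot serve the key state and the message state at the same time.

**Lemma 3.** *Every product distribution $p$ satisfies $q\,G(p)+\beta(p)^2\le1$.*

*Proof:* For $q=2$, put $s=p_1(0)-p_1(1)$ and $t=p_2(0)-p_2(1)$. Then $\beta=st$, and

$$2G\le4\sqrt{p(0,0)\,p(1,1)}=\sqrt{(1-s^2)(1-t^2)}\le1-|st|\le1-\beta^2 .$$

For $q\ge3$, put $u_x=\sqrt{p_1(x)}$ and $v_x=\sqrt{p_2(x)}$. Then $|\beta|\le\sum_{x=1,2}|u_x^2v_0^2-u_0^2v_x^2|$, and so

$$\beta^2\le\Big[\sum_{x=1,2}(u_xv_0-u_0v_x)^2\Big]\Big[\sum_{x=1,2}(u_xv_0+u_0v_x)^2\Big].$$

The first factor is at most $1-\omega^2$, by Lagrange's identity

$$\sum_{x<x'}(u_xv_{x'}-u_{x'}v_x)^2=1-\omega^2 .$$

By the triangle and Cauchy–Schwarz inequalities, the second factor is at most

$$\Big(v_0\sqrt{1-u_0^2}+u_0\sqrt{1-v_0^2}\Big)^2\le1 .$$

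Thus $\beta^2\le1-\omega^2\le1-qG$ by Lemma 2. ∎

**Theorem 5.** *For this channel, $\mathcal C_f=\{R_\Sigma\le\gamma\}$, $H^*=\delta$, and*

$$\Big\{R:\ R_\Sigma\Big(\frac1\gamma+\frac q\delta\Big)\le1\Big\}\ \subseteq\ \mathcal C_s\ \subseteq\ \Big\{R:\ R_\Sigma\Big(\frac1\gamma+\frac q\delta\Big)\le1+q\gamma\Big\}.$$

*Proof:* The receiver's output depends on the inputs only in the message state, where it is binary. So $R_\Sigma\le\gamma$ on $\mathcal C_f$. If one transmitter sends $0$, the other has two letters that give $B=1$ and $B=-1$ with certainty in that state. It then has an erasure channel of capacity $\gamma$, and time sharing gives $\mathcal C_f$.

Outside the key state, $Y$ is a function of $Z$. Hence $F=\delta G$, and Lemma 2 gives $H^*=\delta$ and $H^\circ=\delta/q$. The first inclusion now follows from Theorem 1.

For the second inclusion, take a sequence of codes achieving $R$. Write $X_i$ for the input pair at time $i$, put $V_i=(W,T_i)$, and let $\pi_i$ be the conditional distribution of $X_i$ given $V_i$. The channel is revealing, so $\pi_i$ is a product distribution by Lemma 1. Define

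$$\bar g=\frac1N\sum_iE\,G(\pi_i),\qquad \bar b=\frac1N\sum_iE\,\beta(\pi_i)^2 .$$

Lemma 3 gives $q\bar g+\bar b\le1$.

*Reliability.* By (2.1),

$$I(W;Y_i|Y^{i-1})\le I(V_i;Y_i)\le\gamma\,E\Big[1-h\Big(\frac{1+\beta(\pi_i)}2\Big)\Big]\le\gamma\,E\,\beta(\pi_i)^2 .$$

Fano's inequality then gives

$$R_\Sigma-o(1)\le\frac{H(W)}N\le\gamma\bar b+o(1)\le\gamma+o(1).\tag{3.2}$$

*Secrecy.* Each summand of (2.2) splits as

$$H(Y_i|Z_i,T_i)=H(Y_i|Z_i,V_i)+I(W;Y_i|Z_i,T_i).$$

The first term equals $\delta\,E\,G(\pi_i)$. Only the key state contributes to the second, so

$$I(W;Y_i|Z_i,T_i)\le\delta\,I(W;Y_i,Z_i\,|\,T_i,S_i=\text{key})\le\delta\,I(W;X_i|T_i).$$

The last step is data processing, using the independence of $S_i$ from $(W,T_i,X_i)$. Since $X_i$ is a function of $(Y_i,Z_i)$,

$$\sum_iI(W;X_i|T_i)\le\sum_iI(W;Y_i,Z_i|T_i)=I(W;Y^N,Z^N)\le H(W).$$

Substituting into (2.2) and using (3.2), we obtain

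$$R_\Sigma\le\delta\bar g+\delta\gamma+o(1).\tag{3.3}$$

Combining (3.2) and (3.3),

$$\frac{R_\Sigma}\gamma+\frac{qR_\Sigma}\delta\le\bar b+q\bar g+q\gamma+o(1)\le1+q\gamma+o(1).$$

Letting $N\to\infty$ completes the proof. ∎

### C. Two Channels with the Same Bounds: Proof of Theorem 3

Both channels are in the key state with probability $\delta$. Otherwise they are in the *difference state*, where the receiver gets $X_1-X_2 \bmod q$. They differ only in what the eavesdropper gets in the difference state:

- on the first channel, $X_1-X_2\bmod q$;
- on the second channel, $(X_1,X_2)$.

*Part 1.* The main channels coincide. In the difference state $Y$ is a function of $Z$, so $F=\delta G$ for both channels. Thus $H^*=\delta$ and $H^\circ=\delta/q$. Either transmitter alone can send at rate $(1-\delta)\log q\ge\delta$, so $\mathcal O=\{R_\Sigma\le\delta\}$.

On both channels $H(Y|X,Z)=0$. Moreover, the main channel is a stochastically degraded version of the eavesdropper's channel: given $Z$, compute $Y$ in the difference state, and draw a fresh sign in the key state. Hence $I(X;Y)\le I(X;Z)$, and (2.3) gives $\mathcal C_s^{in}=\{(0,0)\}$.

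*Part 3.* The second channel is revealing. Lemma 1 gives $R_\Sigma\le H^\circ=\delta/q$.

*Part 2.* We send $n$ message bits over the first channel, divided in any way between the two transmitters. The scheme has three phases.

1. The transmitters send fresh independent uniform letters until the difference state has occurred $n$ times. Let $A_1,\dots,A_n$ be the inputs of transmitter 1 at those times. Transmitter 2 recovers them from the feedback and its own inputs.
2. For $j=1,\dots,n$, both transmitters send $A_j$ repeatedly until the key state occurs. Let $B_j$ be the sign received at that time. All three legitimate terminals know $B_j$.
3. Message bit $j$ is encrypted with $B_j$ as a one-time pad. Its owner sends the encrypted bit as the letter $0$ or $1$, while the other transmitter sends $0$. This is repeated until the difference state occurs, at which point the receiver learns the bit.

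The duration is a sum of independent geometric variables, with mean

$$n\Big(\frac2{1-\delta}+\frac1\delta\Big)=\frac{n(1+\delta)}{\delta(1-\delta)} .$$

Take $N$ slightly larger than this mean in proportion. Send zeros if the scheme ends early, and declare an error if it has not ended. By the law of large numbers, $P_e\to0$ at every sum rate below $\delta(1-\delta)/(1+\delta)$, and this number exceeds $\delta(1-2\delta)$.

To prove secrecy, condition on the whole state sequence, which fixes the timing, and let the eavesdropper watch the untruncated scheme.

In phase 1, each difference is independent of the corresponding $A_j$, and the letters sent in the key state are never used again. So the $A_j$ are i.i.d. uniform and independent of the eavesdropper's view.

In phase 2, every difference equals zero. The only other observations are

$$\big(\{A_j,A_j'\},\ B_j\operatorname{sgn}(A_j-A_j')\big),\qquad j=1,\dots,n,$$

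where $(A_j,A_j')$ is uniform over ordered pairs of distinct letters. Given the unordered pair, $\operatorname{sgn}(A_j-A_j')$ is a fair sign independent of $B_j$. Hence $(B_1,\dots,B_n)$ is uniform and independent of the view in the first two phases.

The view in phase 3 is generated from the encrypted bits and fresh channel noise. Therefore $I(W;Z^N)=0$, and Theorem 3 is proved. ∎

*Remark 3.* The usual refinements of (2.3) are channel prefixing, time sharing, and replacing the wiretap term by its positive part. They lead to sum-rate constraints of the form

$$R_\Sigma\le E_J\big[I(V;Y|J=j)-I(V;Z|J=j)\big]^++H(Y|V,Z,J),$$

where $J$ is a time-sharing variable, $(J,V)\to X\to(Y,Z)$ is a Markov chain, and $X_1,X_2$ are independent given $(J,V)$. On the first channel, the first term vanishes by degradedness, and the second is at most $H^\circ=\delta/q$. So these refinements still lose a factor of at least $(1-2\delta)q$. The scheme above gains because the transmitters share secrets $A_j$ that the receiver never decodes.

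## IV. Conclusions

For the two-user discrete memoryless MAC-WT with noiseless feedback, the Sato-type bound of [9], intersected with the feedback capacity region, can be improved by a factor arbitrarily close to $\min\{|\mathcal X_1|,|\mathcal X_2|\}+1$, and never by more. The hybrid inner bound can be improved from the origin to almost the whole outer bound. For $L$ transmitters with $q$ letters each, the exponent of the worst-case factor in $q$ is $2L/3$ up to an additive error of one. We have not determined the exact exponent for $L\ge3$, nor the secrecy capacity region of a general channel.

## Appendix A: Proof of Theorem 1

We use the following form of privacy amplification [18, Ch. 17]. Let $(Y_i,Z_i)$ be i.i.d., let $\epsilon>0$, and let $\ell\le n(H(Y|Z)-\epsilon)$. Then there are maps $g:\mathcal Y^n\to\{0,1\}^\ell$ such that $\ell-H(g(Y^n)|Z^n)\to0$ as $n\to\infty$.

Let $R=(1-\lambda)R'$ with $R'\in\mathcal C_f$ and $R_\Sigma\le\lambda H^\circ$. We may assume $0<\lambda<1$ and $H^\circ>0$, since otherwise $R=0$. Fix $\eta\in(0,1)$. Take feedback codes of length $N_2\to\infty$, with vanishing error probability and with messages of $\ell_k=\lfloor(1-\eta)R_k'N_2\rfloor$ bits. Put $N_1=\lceil\lambda N_2/(1-\lambda)\rceil$. Then

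$$\ell=\sum_k\ell_k\le(1-\eta)N_1H^\circ .$$

*Encoding and decoding.* In the first $N_1$ channel uses, the transmitters send i.i.d. letters from a product distribution attaining $H^\circ$. All legitimate terminals compute $K=g(Y^{N_1})$ and split it into parts $K_k$ of $\ell_k$ bits. In the remaining $N_2$ uses, the feedback code is run afresh with messages $\widetilde W_k=W_k\oplus K_k$. These are independent and uniform, so the error probability is that of the feedback code.

*Equivocation analysis.* The second phase depends on the first phase and on $W$ only through $\widetilde W$. Also, $W$ is independent of $(K,Z^{N_1})$. Hence, with $N=N_1+N_2$,

$$I(W;Z^N)\le I(W;\widetilde W|Z^{N_1})=H(\widetilde W|Z^{N_1})-H(K|Z^{N_1})\le\ell-H(K|Z^{N_1})\to0 .$$

The rates tend to $(1-\eta)R$. Letting $\eta\to0$ proves (2.4). The choice $\lambda=\kappa/(\kappa+1)$ gives the second assertion.

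The last assertion uses the following lemma, whose full strength is needed in Appendix B.

**Lemma 4 (pairwise comparison).** *Let $p$ be an input distribution and $\pi$ a random input distribution. Suppose that, for all $x,x'$ in the support of $p$, possibly equal,*

$$E\min\Big\{\frac{\pi(x)}{p(x)},\ \frac{\pi(x')}{p(x')}\Big\}\ge\theta .$$

*Then $E\,F(\pi)\ge\theta F(p)$.*

*Proof:* Let $\psi(u,v)=u\log(1+v/u)$, with $\psi(0,v)=0$. This function is nonnegative, homogeneous of degree one, and nondecreasing in each argument. For each $(y,z)$, put

$$u(\pi)=\sum_x\pi(x)P_{Y,Z|X}(y,z|x),\qquad v(\pi)=\sum_x\pi(x)\sum_{y'\ne y}P_{Y,Z|X}(y',z|x).$$

Then $F(\pi)=\sum_{y,z}\psi(u(\pi),v(\pi))$.

Consider a pair $(y,z)$ with $u(p)v(p)>0$, since the other pairs contribute nothing to $F(p)$. Write $r=\pi/p$ on the support of $p$. Let $\mu$ and $\nu$ be the distributions on that support proportional to the summands of $u(p)$ and $v(p)$. They do not depend on $\pi$, and

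$$\frac{u(\pi)}{u(p)}\ge\sum_x\mu(x)r(x),\qquad \frac{v(\pi)}{v(p)}\ge\sum_{x'}\nu(x')r(x').$$

Both right-hand sides are at least

$$m=\sum_{x,x'}\mu(x)\nu(x')\min\{r(x),r(x')\}.$$

Thus $\psi(u(\pi),v(\pi))\ge m\,\psi(u(p),v(p))$, and $E\,m\ge\theta$. Summing over $(y,z)$ proves the lemma. ∎

Now let $L=2$, say with $|\mathcal X_1|=q$, and let $p$ attain $H^*$. Let $\pi$ be the product of the uniform distribution on $\mathcal X_1$ and the $X_2$-marginal of $p$. Then $\pi\ge p/q$ pointwise, so Lemma 4 gives $H^\circ\ge H^*/q$. The proof of Theorem 1 is complete. ∎

## Appendix B: Proof of Theorem 4

*Upper bound.* Let $p$ attain $H^*$, and draw $\xi,\xi'$ independently from $p$. Consider three product distributions:

- $\pi^{(1)}$ is uniform;
- under $\pi^{(2)}$, coordinate $k$ equals $\xi_k$ or $\xi_k'$, each with probability $1/2$;
- under $\pi^{(3)}$, coordinate $k$ equals $\xi_k$ with probability $1/2$, and is uniform otherwise.

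Fix $x,x'$ with $s=p(x)\ge t=p(x')>0$. Let $e_j$ be the expectation in Lemma 4 for $\pi^{(j)}$. Clearly

$$e_1=q^{-L}/s .$$

With probability $st$ we have $(\xi,\xi')=(x,x')$. In that case $\pi^{(2)}$ gives both points mass at least $2^{-L}$. Hence

$$e_2\ge2^{-L}\,t .$$

With probability $s$ we have $\xi=x$. In that case $\pi^{(3)}(x)\ge2^{-L}$ and $\pi^{(3)}(x')\ge(2q)^{-L}$. Hence

$$e_3\ge\min\{2^{-L},\ (2q)^{-L}s/t\}.$$

So either $e_3\ge2^{-L}\ge(2q)^{-2L/3}$, or $e_1e_2e_3\ge(2q)^{-2L}$. In both cases $\max_je_j\ge(2q)^{-2L/3}$.

Let $\pi$ be one of the three distributions, chosen uniformly at random. Every realization of $\pi$ is a product distribution, so Lemma 4 gives

$$H^\circ\ge\tfrac13(2q)^{-2L/3}H^* .$$

Theorem 1 now yields the upper bound.

*Lower bound.* Put $Q=q^L$. Since $\rho_L(q)\ge1$, we may assume $Q\ge2^{12}$ by taking $c\le2^{-8}$. Let

$$\alpha=Q^{-2/3},\qquad\alpha'=Q^{-1/3},\qquad D=(Lq+1)\log(Q+1)+3 .$$

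*Step 1: two sets of inputs.* Let $\mathcal H$ consist of the whole input space and all sets $\{x:\pi(x)>\tau\}$, where $\pi$ is a product distribution and $\tau>0$.

Encode $x$ by the $L$ indicator vectors of its coordinates. Taking logarithms shows that every member of $\mathcal H$ is cut out by a half-space of $\mathbb R^{Lq}$. (Replace $\log0$ by any number below $\log\tau$.) Half-spaces have VC dimension $Lq+1$, so Sauer's lemma [19] gives

$$|\mathcal H|\le(Q+1)^{Lq+1}=2^{D-3}.$$

Place each input independently in $\mathcal A$ with probability $\alpha$, in $\mathcal A'$ with probability $\alpha'$, and in neither set otherwise. By Chebyshev's inequality,

$$|\mathcal A|\ge Q^{1/3}/2,\qquad|\mathcal A'|\ge Q^{2/3}/2,\tag{B1}$$

except with probability at most $1/4+1/64$.

A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean [20, Theorem 4.4]. By the union bound,

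$$|\mathcal A\cap\mathcal E|\le6\alpha|\mathcal E|+D,\qquad|\mathcal A'\cap\mathcal E|\le6\alpha'|\mathcal E|+D\qquad\text{for all }\mathcal E\in\mathcal H,\tag{B2}$$

except with probability at most $1/4$. Fix disjoint sets $\mathcal A,\mathcal A'$ satisfying (B1) and (B2).

*Step 2: the channel.* There are two equally likely states, and the state is included in both outputs. In the first state, both outputs contain $X$. In the second, the receiver gets a fair sign $B$ independent of $X$, and the eavesdropper gets:

- $(x,x',B)$ with $x'$ uniform on $\mathcal A'$, if $X=x\in\mathcal A$;
- $(x,x',-B)$ with $x$ uniform on $\mathcal A$, if $X=x'\in\mathcal A'$;
- $(X,B)$ otherwise.

This channel is revealing. As in (3.1),

$$F(\pi)=\frac12\sum_{x\in\mathcal A}\ \sum_{x'\in\mathcal A'}\varphi\Big(\frac{\pi(x)}{|\mathcal A'|},\ \frac{\pi(x')}{|\mathcal A|}\Big).\tag{B3}$$

The equal mixture of the uniform distributions on $\mathcal A$ and $\mathcal A'$ gives $F=1/2$. Transmitter 1 can send at rate $\frac12\log q\ge\frac12$ through the first state. Hence $(1/2,0,\dots,0)\in\mathcal O$, and Lemma 1 implies

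$$\rho_L(q)\ge\frac1{2H^\circ}.\tag{B4}$$

*Step 3: a bound on $H^\circ$.* Let $\pi$ be a product distribution. By (B1) and (B3),

$$F(\pi)\le Q^{-2/3}\sum_{x\in\mathcal A}\ \sum_{x'\in\mathcal A'}\varphi\big(\pi(x),\ Q^{1/3}\pi(x')\big).\tag{B5}$$

Let $J=\lceil\log Q\rceil$. Partition the inputs into the levels

$$\mathcal E_j=\{x:2^{-j-1}<\pi(x)\le2^{-j}\}\quad(0\le j<J),\qquad \mathcal E_J=\{x:\pi(x)\le2^{-J}\}.$$

Each $\mathcal E_j$ lies in a member of $\mathcal H$ of size at most $2^{j+1}$. For $j=J$, this member is the whole space.

Fix two levels $j,j'$, and put

$$u=2^{-j},\qquad v=Q^{1/3}2^{-j'},\qquad n=|\mathcal A\cap\mathcal E_j|,\qquad n'=|\mathcal A'\cap\mathcal E_{j'}| .$$

By the size bound and (B2),

$$n\le\frac2u,\qquad n\le\frac{12\alpha}u+D,\qquad n'\le\frac{12}v+D .$$

Since $\alpha/v=2^{j'}/Q\le2$, it follows that

$$nn'\min\{u,v\}\le\Big(\frac{12\alpha}u+D\Big)\frac{12}v\min\{u,v\}+nDu\le\frac{144\alpha}v+12D+2D\le288+14D .$$

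Next, $\varphi(u,v)=u\log(1+v/u)+v\log(1+u/v)$, and the ratio of the larger of $u,v$ to the smaller is at most $2^{4J/3}$. Therefore

$$\varphi(u,v)\le\min\{u,v\}\,\log\big(e(1+2^{4J/3})\big)\le2J\min\{u,v\}.$$

By monotonicity of $\varphi$, the levels $j,j'$ contribute at most $nn'\varphi(u,v)\le2J(288+14D)$ to the sum in (B5). There are $(J+1)^2$ pairs of levels, so

$$H^\circ\le2J(J+1)^2(288+14D)\,Q^{-2/3}.$$

Finally, $J=O(L\log q)$ and $D=O(L^2q\log q)$, with absolute constants. Substituting into (B4) gives the lower bound, and the proof of Theorem 4 is complete. ∎
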